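# A Short Proof of the Approximation Regret Bound for Combinatorial Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $\mathcal O(\log(T)/\Delta)$ approximation regret bound of Perrault [2022] for Combinatorial Thompson Sampling (CTS) under the REDUCE2EXACT condition. The proof compares the run of the oracle on the sample with its run on one repaired sample, and it bounds posterior odds by log-concavity. Beta and Gaussian priors are treated together, and no exact oracle analysis is needed beforehand. A two-arm example shows that the published statement needs two qualifications when a sub-problem depends on earlier ones. First, ties cannot be broken arbitrarily. Second, with non-monotone sub-rewards, the leading constant can grow like the inverse of the smallest triggering probability. We prove the theorem with these two qualifications.

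## 1 Introduction

In a stochastic combinatorial multi-armed bandit (CMAB), an agent repeatedly chooses an action and observes the outcomes of the arms that this action triggers. CTS keeps a posterior for the mean of each arm, samples from these posteriors, and plays the action that an optimization oracle returns for the sample. With an exact oracle, its regret is logarithmic [Wang and Chen, 2018; Hüyük and Tekin, 2019; Perrault et al., 2020]. With an approximation oracle, even its approximation regret can be linear [Wang and Chen, 2018].

Kong et al. [2021] obtained a $\mathcal O(\log(T)/\Delta^2)$ bound for the greedy oracle. Perrault [2022] then introduced REDUCE2EXACT oracles, which build their output from $\ell$ sub-problems solved exactly. The main result of that paper, its Theorem 2, is the bound

$$R_{T,\alpha}=\mathcal O\Bigg(\sum_{i\in[n]}\frac{\big(\sum_{j\in[\ell]}B_{ij}c_j\big)^2\log(m)\log(T)}{\Delta_{i,\min}}\Bigg),\tag{1}$$

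in the notation recalled below. Its proof, the only one we know, develops a long exact oracle analysis and applies it to each sub-problem in turn.

**Contributions.** We prove (1) directly (Theorem 1), from two lemmas.

- Lemma 1 bounds the posterior odds against a neighborhood of the true mean. One log-concavity inequality replaces both the Beta estimates that Perrault [2022] imports and his stochastic dominance and integral computations for Gaussian priors.
- Lemma 2 repairs a set of inaccurate coordinates of the sample. Earlier proofs construct nested sets until *all* the repaired arms can be triggered. We only need *one* of them, so a single repair is enough, and it serves all the sub-problems at once.

We also dispense with the cyclic schedule of triggered arms and with the discretization of the triggering probabilities. The only outside tools are textbook inequalities and optional stopping. The exact oracle bound [Perrault, 2022, Theorem 1] is a special case. The proof also allows Gaussian priors without variance inflation ($\beta=1$).

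**Limitations of the published statement.** Read literally, (1) is false (Proposition 1). If the oracle can use its input to break ties, the regret can be linear. With consistent ties, (1) always holds, but its constant may have to be of order $1/p^*$, where $p^*$ is the smallest positive triggering probability. We show that this factor is absent if triggering is deterministic, if the sub-rewards are monotone, or if the sub-problems do not depend on each other. This covers every example of Perrault [2022].

**Further related work.** Several ingredients are borrowed. Exchanging one event for another at the price of posterior odds is due to Agrawal and Goyal [2013]. Modifying a subset of the sample, the four-way split of the regret and the allocation giving $\log(m)$ come from Wang and Chen [2018, extended version]. Summing over counter vectors with optional stopping is from Perrault et al. [2020]. Ellipsoidal deviation bounds go back to Combes et al. [2015], and our concentration step is a variant of the sub-Gaussianity of Beta laws [Marchal and Arbel, 2017]. Fractional powers of likelihood ratios are classical in Bayesian consistency [Walker and Hjort, 2001], and Jaiswal et al. [2023] use them for Thompson sampling with tempered posteriors. The later analyses of Zhang and Combes [2024] and Huang et al. [2026] concern linear rewards, exact oracles and enlarged Gaussian variances, and do not give (1).

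## 2 Model and definitions

We work with probabilistically triggered arms [Wang and Chen, 2017]. There are $n$ arms and an action space $\mathcal A$, possibly infinite. At round $t$, the agent picks $A_t\in\mathcal A$. A fresh outcome vector $\mathbf X_t\sim\mathbb P_{\mathbf X}$ of mean $\boldsymbol\mu^*$ is drawn, then a set $S_t\sim D_{\rm trig}(A_t,\mathbf X_t)$, and the agent sees $(X_{i,t})_{i\in S_t}$. We write $\mathcal H_t$ for the history before round $t$, and $\mathcal F_t$ for $\mathcal H_t$ together with the randomness used to choose $A_t$. The expected reward of $A$ is $r(A,\boldsymbol\mu^*)$, and $A^*$ maximizes it.

**Definition 1 (Triggering probabilities).** Let $p_i(A)$ be the probability that $A$ triggers arm $i$. Let $\mathcal T(A)\triangleq\{i:p_i(A)>0\}$ and $m\triangleq\sup_A|\mathcal T(A)|$, and let $p^*$ be the infimum of the positive $p_i(A)$.

**Definition 2 (Gaps and approximation regret).** For $\alpha\in(0,1]$, let

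$$\Delta(A)\triangleq0\vee\big(\alpha r(A^*,\boldsymbol\mu^*)-r(A,\boldsymbol\mu^*)\big),\qquad\Delta_t\triangleq\Delta(A_t),\qquad R_{T,\alpha}\triangleq\mathbb E\sum_{t\le T}\Delta_t.$$

Let $\Delta_{i,\min}$ be the infimum of the positive gaps $\Delta(A)$ with $i\in\mathcal T(A)$. Let $\Delta_{\min}\triangleq\min_i\Delta_{i,\min}$ and $\Delta_{\max}\triangleq\sup_A\Delta(A)$.

As in the proofs of Perrault [2022], it is understood that $\Delta_{\max}<\infty$ and that every positive gap is at least $\Delta_{\min}$. The latter is automatic if every action can trigger some arm.

**Assumption 1 (Triggering does not bias the outcomes).** If functions $g_i\ge0$ satisfy $\mathbb E\prod_{i\in S}g_i(X_i)\le1$ for every fixed $S\subset[n]$, then the same inequality holds for $S\sim D_{\rm trig}(A,\mathbf X)$, for every $A$.

Perrault [2022] states this hypothesis in words and uses it in this joint form, for the supermartingale in the proof of his Lemma 2. It is immediate when $D_{\rm trig}$ ignores $\mathbf X$, which he requires for dependent outcomes. It also holds when independent outcomes are revealed one at a time, each choice depending on those already revealed, as in cascade models. Indeed, the partial products then form a supermartingale.

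## 3 Combinatorial Thompson Sampling and its posterior odds

### 3.1 Algorithms

At round $t$, CTS draws a vector $\boldsymbol\theta_t$ whose coordinates are independent given $\mathcal H_t$, and plays $A_t=\mathrm{Oracle}(\boldsymbol\theta_t)$. It then records a value $Y_{i,t}$ for each $i\in S_t$. Let $N_{i,t-1}$ and $\bar\mu_{i,t-1}$ be the number and the average of the values recorded for arm $i$ before round $t$. We shorten them to $N_i$ and $\bar\mu_i$ when $t$ is fixed. Each version of CTS comes with its own hypothesis on the outcomes, assumed throughout.

**CTS-Beta.** The outcomes are mutually independent and lie in $[0,1]$. The values $Y_{i,t}\sim\mathrm{Bernoulli}(X_{i,t})$ are drawn independently, and
$$\theta_{i,t}\sim\mathrm{Beta}\big(1+N_i\bar\mu_i,\ 1+N_i(1-\bar\mu_i)\big).$$
For this version we set $\beta=1$, $[a,b]=[0,1]$ and $\mathcal M=[0,1]^n$.

**CTS-Gaussian.** The outcomes satisfy $\mathbb E\,e^{\boldsymbol\lambda^{\mathsf T}(\mathbf X-\boldsymbol\mu^*)}\le e^{\|\boldsymbol\lambda\|_2^2/8}$ for all $\boldsymbol\lambda\in\mathbb R^n$. Here $Y_{i,t}=X_{i,t}$, $\mathcal M=\mathbb R^n$, and
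$$\theta_{i,t}\sim\mathcal N\big(\bar\mu_i,\ \beta/(4N_i)\big)$$
for a parameter $\beta\ge1$. If $N_i=0$, then $\theta_{i,t}$ is uniform on an interval $[a,b]$ containing all the means.

If no such interval is known, CTS-Gaussian starts by observing each arm once. In that case we fix any such interval for the analysis, leave the constant cost of the initialization out of the bounds, and sum the regret over the later rounds.

### 3.2 Analysis of the posterior odds

For $\varepsilon>0$, define

$$I_i\triangleq[\mu_i^*-\varepsilon,\mu_i^*+\varepsilon],\qquad o_{i,t}\triangleq\frac{\mathbb P[\theta_{i,t}\notin I_i\mid\mathcal H_t]}{\mathbb P[\theta_{i,t}\in I_i\mid\mathcal H_t]},\qquad K\triangleq\frac{b-a}{\varepsilon}+\frac{8\beta^2}{\varepsilon^4}.$$

The following bound holds for both versions and for any oracle. It is proved in Appendix A.

**Lemma 1.** *If $p^*>0$, then for every nonempty $Z\subset[n]$,*

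$$\mathbb E\sum_{t}\mathbb I\{\mathcal T(A_t)\cap Z\ne\emptyset\}\prod_{i\in Z}o_{i,t}\le\frac{K^{|Z|}}{p^*}.$$

## 4 Regret for REDUCE2EXACT problems

**Assumption 2 (REDUCE2EXACT [Perrault, 2022]).** The oracle is a measurable map $\mathrm{Oracle}_2\circ\mathrm{Oracle}_1$ on $\mathcal M$. On input $\boldsymbol\mu$, $\mathrm{Oracle}_1$ successively selects
$$E_j\in\arg\max_{E\in\mathcal E_j}r_j(E,\boldsymbol\mu),\qquad j=1,\dots,\ell,$$
where the sub-problem $(\mathcal E_j,r_j)$ may depend on $E_1,\dots,E_{j-1}$. Let $E_j^*$ maximize $r_j(\cdot,\boldsymbol\mu^*)$ on $\mathcal E_j$. There are constants $c_j,B_{ij}\ge0$ such that, for every feasible sequence $(E_j)$, the action $A=\mathrm{Oracle}_2(E_1,\dots,E_\ell)$ satisfies

$$\Delta(A)\le\sum_jc_j\big(r_j(E_j^*,\boldsymbol\mu^*)-r_j(E_j,\boldsymbol\mu^*)\big),\tag{2}$$

$$|r_j(E_j,\boldsymbol\mu)-r_j(E_j,\boldsymbol\mu')|\le\sum_ip_i(A)B_{ij}|\mu_i-\mu_i'|\qquad(j\in[\ell],\ \boldsymbol\mu,\boldsymbol\mu'\in\mathcal M).\tag{3}$$

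We write $w_i\triangleq\sum_jB_{ij}c_j$.

**Definition 3 (Consistent ties).** Ties are *consistent* if the following holds for every $j<\ell$. Whenever two inputs lead to the same $E_1,\dots,E_{j-1}$, and each of the two sub-actions selected at stage $j$ is a maximizer for both inputs, these two sub-actions coincide.

Any fixed priority order gives consistent ties. Almost everywhere unique maximizers and independent random tie-breaking are covered as well (Remark 1 in Appendix B).

### 4.1 Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\Delta_{\min}>0$ and $p^*>0$. Consider any of the following cases.*

*(i) No sub-problem depends on the earlier sub-actions, and ties are arbitrary. Set $\kappa=1$.*

*(ii) Ties are consistent, and the sub-rewards $r_j(E,\cdot)$ are all nondecreasing or all nonincreasing. Set $\kappa=1$.*

*(iii) Ties are consistent. Set $\kappa=1/p^*$, which is $1$ for deterministic triggering.*

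*Fix $\varepsilon>0$ with $14\varepsilon\|\mathbf w\|_1\le\Delta_{\min}$ and $4\varepsilon\le b-a$. Then both versions of CTS satisfy, for all $T\ge1$,*

$$R_{T,\alpha}\le32\kappa\beta\,\big(2+\log(2m)\big)\log(2^nT)\sum_{i\in[n]}\frac{w_i^2}{\Delta_{i,\min}}+\frac{2\Delta_{\max}}{p^*}(1+K)^n.$$

This is (1) with explicit constants. The proof, in Appendix B, rests on a dichotomy. Move some inaccurate coordinates of $\boldsymbol\theta_t$ close to their true means. If the oracle then always returns an action that can trigger one of these arms, the round is charged to Lemma 1, at a total cost independent of $T$. Otherwise, some repaired sample yields sub-actions whose values do not depend on the repair. These sub-actions certify that the values reached on $\boldsymbol\theta_t$ were already high, so the regret comes from errors on arms that $A_t$ can trigger.

### 4.2 Examples

**Problems with $\kappa=1$.** An exact oracle for a reward satisfying (3) is case (i), with $\ell=1$, $r_1=r$ and $c_1=1$. The vertex cover and Max-Cut reductions of Perrault [2022] also have $\ell=1$. His sub-rewards for probabilistic maximum coverage, influence maximization and metric $k$-center are nondecreasing. Those for the travelling salesman problem are negated weights, hence nonincreasing. With consistent ties, these four problems are in case (ii).

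**A problem that needs the qualifications.**

**Proposition 1.** *For each $p\in[0,1]$, there is an instance satisfying Assumptions 1 and 2, with $n=m=\ell=2$, $\alpha=1/2$, $\mathbf w=(2,0)$ and $\Delta_{\min}=1/4$, on which CTS-Beta behaves as follows.*

- *If $p=0$, then $p^*=1$, the sub-rewards are nondecreasing, and $R_{T,\alpha}=T/8$.*
- *If $p>0$, then $p^*=p$, ties are consistent, and $R_{T,\alpha}\ge\frac1{8p}\log_2(pT/2)$.*

*Proof.* Both outcomes equal $1$. Every action triggers arm 2, which plays no other role. There are three actions, *safe*, *best* and *bad*, with rewards $1/2$, $\mu_1$ and $1/4$. They trigger arm 1 with probabilities $0$, $1$ and $p$. Only *bad* has a positive gap, equal to $1/4$.

Stage 1 offers *stop*, with $r_1=0$, and *go*, with $r_1=p(1/2-\mu_1)$. After *stop*, stage 2 offers only *safe*, with $r_2=0$. After *go*, it offers *best*, with $r_2=\mu_1$, and *bad*, with $r_2=1/2$. $\mathrm{Oracle}_2$ returns $E_2$. Then (2) and (3) hold with $c_j=1$, $B_{1j}=1$ and $B_{2j}=0$.

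Let $\mathrm{Oracle}_1$ select (*go*, *bad*) if $\mu_1<1/2$, and (*stop*, *safe*) otherwise. These are maximizers, and the output is a $1/2$-approximation on every input.

If $p=0$, arm 1 is never observed, so *bad* is played with probability $1/2$ at each round.

If $p>0$, stage 1 always resolves its tie in favor of *stop*. Let $\nu=\mathbb E N_{1,T}$. Since *best* is never played, $R_{T,\alpha}=\nu/(4p)$. A $\mathrm{Beta}(k+1,1)$ sample is below $1/2$ with probability $2^{-k-1}$, so Jensen's inequality gives
$$\nu=\frac p2\sum_{t\le T}\mathbb E\,2^{-N_{1,t-1}}\ge\frac{pT}2\,2^{-\nu}.$$
Hence $4^\nu\ge\nu2^\nu\ge pT/2$. ∎

So the condition on ties cannot be dropped from (ii) or (iii), and the order of $\kappa$ in (iii) is optimal. The example also locates the gap in Appendix B of Perrault [2022], which reuses the exact oracle analysis after conditioning on $E_1,\dots,E_{j-1}$. These sub-actions are functions of $\boldsymbol\theta_t$, so conditioning on them changes its law. Here, given *go*, the sample $\theta_{1,t}$ is never close to $\mu_1^*$.

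## 5 Conclusion

The REDUCE2EXACT bound follows from one comparison between two runs of the oracle and one estimate of posterior odds. The comparison also identifies where consistent ties and monotonicity matter. Our additive constant is exponential in the dimension, which is unavoidable for CTS-Beta [Wang and Chen, 2018]. We do not know whether its factor $1/p^*$ can be removed in cases (i) and (ii).

## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- R. Combes, M. S. Talebi, A. Proutière and M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.
- T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.
- Z. Huang, B. Hu and J. Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.
- A. Hüyük and C. Tekin. Analysis of Thompson sampling for combinatorial multi-armed bandit with probabilistically triggered arms. *AISTATS*, 2019.
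- P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349, 2023.
- F. Kong, Y. Yang, W. Chen and S. Li. The hardness analysis of Thompson sampling for combinatorial semi-bandits with greedy oracle. *NeurIPS*, 2021.
- O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.*, 2017.
- P. Perrault. When combinatorial Thompson sampling meets approximation regret. *NeurIPS*, 2022. arXiv:2302.11182.
- P. Perrault, E. Boursier, V. Perchet and M. Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. *NeurIPS*, 2020.
- S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. B*, 2001.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.
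- S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018. Extended version: arXiv:1803.04623.
- R. Zhang and R. Combes. Thompson sampling for combinatorial bandits: polynomial regret and mismatched sampling paradox. *NeurIPS*, 2024.

## A Proof of Lemma 1

For CTS-Beta and CTS-Gaussian respectively, let

$$\rho_i(x,y)\triangleq\frac{x^y(1-x)^{1-y}}{(\mu_i^*)^y(1-\mu_i^*)^{1-y}},\qquad\rho_i(x,y)\triangleq\exp\Big(\frac{4(x-\mu_i^*)(y-\mu_i^*)-2(x-\mu_i^*)^2}{\beta}\Big).$$

With $0^0=1$, the first denominator is almost surely positive at $y=Y_{i,t}$. Let $D_k$ be the support of the posterior after $k$ observations, namely $[a,b]$ or $\mathbb R$. Given $\mathcal H_t$, the density of $\theta_{i,t}$ on $D_{N_{i,t-1}}$ is proportional to

$$L_{i,t}(x)\triangleq\prod_{t'<t:\ i\in S_{t'}}\rho_i(x,Y_{i,t'}).$$

This function is log-concave and equals $1$ at $\mu_i^*$.

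**Step 1: bound on the odds.** Write $L=L_{i,t}$ and $D=D_{N_{i,t-1}}$. Take $x\notin I_i$ in the interior of $D$, and let $u=|x-\mu_i^*|>\varepsilon$. On the segment from $\mu_i^*$ to $x$, log-concavity gives $L\ge L(x)^{v/u}$ at distance $v$ from $\mu_i^*$. By Jensen's inequality,

$$\int_{D\cap I_i}L\ge\int_0^\varepsilon L(x)^{v/u}\,dv\ge\varepsilon L(x)^{\varepsilon/(2u)}.$$

Dividing $L(x)$ by the left side and integrating over $x$ gives

$$o_{i,t}\le\frac1\varepsilon\int_{D\setminus I_i}L_{i,t}(x)^{s_i(x)}\,dx,\qquad s_i(x)\triangleq1-\frac{\varepsilon}{2|x-\mu_i^*|}\in\Big(\frac12,1\Big).\tag{4}$$

**Step 2: a supermartingale.** For each $i\in Z$, fix $x_i\notin I_i$, with $x_i\in(0,1)$ for CTS-Beta. Put $u_i=|x_i-\mu_i^*|$ and $s_i=s_i(x_i)$. Since $\varepsilon u_i/2\le2s_i(1-s_i)u_i^2$, we have

$$g_i(y)\triangleq\rho_i(x_i,y)^{s_i}e^{\varepsilon u_i/(2\beta)}\le\rho_i(x_i,y)^{s_i}e^{2s_i(1-s_i)u_i^2/\beta}.$$

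We claim that $\mathbb E\prod_{i\in S}g_i(Y_i)\le1$ for every fixed $S\subset Z$.

For CTS-Gaussian, let $\lambda_i=4s_i(x_i-\mu_i^*)/\beta$. As $\beta\ge1$, we get $g_i(y)\le e^{\lambda_i(y-\mu_i^*)-\lambda_i^2/8}$, and the claim follows from sub-Gaussianity.

For CTS-Beta, independence reduces the claim to one arm, whose index we drop. Let
$$\phi\triangleq x^s(\mu^*)^{1-s}+(1-x)^s(1-\mu^*)^{1-s}=\mathbb E\,\rho(x,Y)^s,\qquad z\triangleq x^s(\mu^*)^{1-s}/\phi.$$
Expanding the Bernoulli relative entropies and applying Pinsker's inequality, as in van Erven and Harremoës [2014], gives
$$-\log\phi=s\,\mathrm{kl}(z,x)+(1-s)\,\mathrm{kl}(z,\mu^*)\ge2s(z-x)^2+2(1-s)(z-\mu^*)^2\ge2s(1-s)u^2.$$
This proves the claim.

Now apply Assumption 1 to the functions $\mathbb E[g_i(Y_i)\mid X_i]$ for $i\in Z$, and to the constant $1$ for $i\notin Z$. It shows that

$$M_t\triangleq\prod_{t'<t}\ \prod_{i\in Z\cap S_{t'}}g_i(Y_{i,t'})=\prod_{i\in Z}L_{i,t}(x_i)^{s_i}e^{N_{i,t-1}\varepsilon u_i/(2\beta)}$$

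is a nonnegative $(\mathcal H_t)$-supermartingale with $M_1=1$. For $\mathbf k\in\{0,1,\dots\}^Z$, let $\tau_{\mathbf k}$ be the first $t$ with $(N_{i,t-1})_{i\in Z}=\mathbf k$. Optional stopping yields

$$\mathbb E\Big[\mathbb I\{\tau_{\mathbf k}<\infty\}\prod_{i\in Z}L_{i,\tau_{\mathbf k}}(x_i)^{s_i}\Big]\le\prod_{i\in Z}e^{-k_i\varepsilon u_i/(2\beta)}.\tag{5}$$

**Step 3: sum over the counters.** The odds of the arms of $Z$ change only when their counter vector does, and this vector leaves each value at most once. By (4), Tonelli's theorem and (5),

$$\begin{aligned}\mathbb E\sum_t\mathbb I\{S_t\cap Z\ne\emptyset\}\prod_{i\in Z}o_{i,t}&\le\sum_{\mathbf k}\mathbb E\Big[\mathbb I\{\tau_{\mathbf k}<\infty\}\prod_{i\in Z}o_{i,\tau_{\mathbf k}}\Big]\\&\le\prod_{i\in Z}\sum_{k\ge0}\frac1\varepsilon\int_{D_k\setminus I_i}e^{-k\varepsilon|x-\mu_i^*|/(2\beta)}\,dx.\end{aligned}$$

The term $k=0$ is at most $(b-a)/\varepsilon$. A term $k\ge1$ is at most $4\beta\varepsilon^{-2}e^{-k\varepsilon^2/(2\beta)}$, and these terms sum to at most $8\beta^2/\varepsilon^4$. The product is therefore at most $K^{|Z|}$. The lemma follows because
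$$\mathbb P[S_t\cap Z\ne\emptyset\mid\mathcal F_t]\ge p^*\,\mathbb I\{\mathcal T(A_t)\cap Z\ne\emptyset\}.\qquad∎$$

## B Proof of Theorem 1

Let $q_i(A)\triangleq p_i(A)$ in cases (i) and (ii), and $q_i(A)\triangleq\mathbb I\{i\in\mathcal T(A)\}$ in case (iii). In all cases, $p_i(A)\le q_i(A)\le1\wedge\kappa p_i(A)$.

A *repair* of $\boldsymbol\theta\in\mathcal M$ on $Z\subset[n]$ is a vector $\boldsymbol\theta'\in\mathcal M$ that agrees with $\boldsymbol\theta$ outside $Z$ and has $\theta_i'\in I_i$ for all $i\in Z$. A nonempty set $Z$ is *revealing* for $\boldsymbol\theta$ if

- (R1) $\theta_i\notin I_i$ for all $i\in Z$, and
- (R2) $\mathcal T(\mathrm{Oracle}(\boldsymbol\theta'))\cap Z\ne\emptyset$ for Lebesgue-almost every repair $\boldsymbol\theta'$ of $\boldsymbol\theta$ on $Z$.

**Lemma 2.** *If no set is revealing for $\boldsymbol\theta$, then $A=\mathrm{Oracle}(\boldsymbol\theta)$ satisfies*
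$$\Delta(A)\le\varepsilon\|\mathbf w\|_1+2\sum_iq_i(A)w_i|\theta_i-\mu_i^*|.$$

*Proof.* In case (ii), we may assume by symmetry that the sub-rewards are nondecreasing. Let

$$Z\triangleq\begin{cases}\{i:\theta_i\notin I_i\}&\text{in case (i)},\\\{i:\theta_i<\mu_i^*-\varepsilon\}&\text{in case (ii)},\\\{i\notin\mathcal T(A):\theta_i\notin I_i\}&\text{in case (iii)}.\end{cases}$$

As $Z$ is not revealing, some repair $\boldsymbol\theta'$ on $Z$ has $\mathcal T(\mathrm{Oracle}(\boldsymbol\theta'))\cap Z=\emptyset$. (If $Z$ is empty, take $\boldsymbol\theta'=\boldsymbol\theta$.) Let $(E_j)$ and $(E_j')$ be the sub-actions selected on $\boldsymbol\theta$ and $\boldsymbol\theta'$. By (3), $r_j(E_j',\cdot)$ does not depend on the coordinates in $Z$. So, whenever the two runs face the same $j$-th sub-problem,

$$r_j(E_j,\boldsymbol\theta)\ge r_j(E_j',\boldsymbol\theta)=r_j(E_j',\boldsymbol\theta')=\max_{E\in\mathcal E_j}r_j(E,\boldsymbol\theta').\tag{6}$$

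They do face the same sub-problem at every stage. In case (i), this is the hypothesis. In the other cases, $r_j(E_j,\boldsymbol\theta')\ge r_j(E_j,\boldsymbol\theta)$, by monotonicity in (ii), and by (3) and $Z\cap\mathcal T(A)=\emptyset$ in (iii). If the runs agree before stage $j<\ell$, this inequality and (6) show that $E_j$ and $E_j'$ are both maximizers for both inputs. Consistency gives $E_j=E_j'$, and induction applies.

Thus (6) holds for all $j$. It implies $r_j(E_j,\boldsymbol\theta)\ge r_j(E_j^*,\boldsymbol\theta')$, so

$$r_j(E_j^*,\boldsymbol\mu^*)-r_j(E_j,\boldsymbol\mu^*)\le\big[r_j(E_j^*,\boldsymbol\mu^*)-r_j(E_j^*,\boldsymbol\theta')\big]+\big[r_j(E_j,\boldsymbol\theta)-r_j(E_j,\boldsymbol\mu^*)\big].$$

By (3), the second bracket is at most $\sum_iq_i(A)B_{ij}|\theta_i-\mu_i^*|$.

Applying (3) to any feasible completion of $(E_1,\dots,E_{j-1},E_j^*)$ bounds the first bracket by $\sum_iB_{ij}|\theta_i'-\mu_i^*|$. In case (ii), monotonicity lets us first replace $\boldsymbol\theta'$ by the coordinatewise minimum $\boldsymbol\theta'\wedge\boldsymbol\mu^*$. By the choice of $Z$, each deviation in this sum is then at most $\varepsilon$, except in case (iii) for $i\in\mathcal T(A)$, where it equals $q_i(A)|\theta_i-\mu_i^*|$. The first bracket is therefore at most $\sum_iB_{ij}\big(\varepsilon+q_i(A)|\theta_i-\mu_i^*|\big)$.

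Multiply by $c_j$, sum over $j$ and use (2). ∎

Let $Q\triangleq\beta\log(2^nT)$, and consider the following events at round $t$:

- $\mathfrak A_t\triangleq\{\text{some set is revealing for }\boldsymbol\theta_t\}$,
- $\mathfrak B_t\triangleq\{\exists i\in\mathcal T(A_t):\ N_i=0\text{ or }|\bar\mu_i-\mu_i^*|>3\varepsilon\}$,
- $\mathfrak C_t\triangleq\big\{\sum_{i:N_i\ge1}N_i(\theta_{i,t}-\bar\mu_i)^2>Q\big\}$.

**Step 1: bound under $\mathfrak A_t$.** Fix a nonempty $Z$. Condition (R2) involves only the coordinates outside $Z$. Given $\mathcal H_t$, the coordinates of $\boldsymbol\theta_t$ are independent and have densities, so

$$\begin{aligned}\mathbb P[Z\text{ is revealing for }\boldsymbol\theta_t\mid\mathcal H_t]&=\mathbb P[\text{(R2) holds and }\theta_{i,t}\in I_i\ \forall i\in Z\mid\mathcal H_t]\prod_{i\in Z}o_{i,t}\\&\le\mathbb P[\mathcal T(A_t)\cap Z\ne\emptyset\mid\mathcal H_t]\prod_{i\in Z}o_{i,t}.\end{aligned}$$

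Summing Lemma 1 over $Z$ gives $\sum_t\mathbb P[\mathfrak A_t]\le\big((1+K)^n-1\big)/p^*$.

**Step 2: bound under $\mathfrak B_t$.** An arm $i$ that witnesses $\mathfrak B_t$ has $o_{i,t}\ge1$. If $N_i=0$, this follows from $4\varepsilon\le b-a$. Otherwise, the posterior is unimodal with mode $\bar\mu_i$, so the translate of $I_i$ by $2\varepsilon$ towards $\bar\mu_i$ has at least as much mass as $I_i$. Lemma 1 for the singletons gives $\sum_t\mathbb P[\mathfrak B_t]\le nK/p^*$.

**Step 3: bound under $\mathfrak C_t$.** Let $f$ be the posterior density of an arm with $N_i\ge1$, extended by zero outside its support. The function $f(x)e^{2N_i(x-\bar\mu_i)^2/\beta}$ does not increase as $x$ moves away from $\bar\mu_i$. For CTS-Gaussian it is constant. For CTS-Beta, this follows from
$$(\log f)'(x)=\frac{N_i(\bar\mu_i-x)}{x(1-x)}\qquad\text{and}\qquad x(1-x)\le\frac14.$$
Comparing its values at $\bar\mu_i+v$ and $\bar\mu_i+v/\sqrt2$ gives
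$$f(\bar\mu_i+v)\,e^{N_iv^2/\beta}\le f(\bar\mu_i+v/\sqrt2).$$
Integrating over $v\in\mathbb R$, we get $\mathbb E[e^{N_i(\theta_{i,t}-\bar\mu_i)^2/\beta}\mid\mathcal H_t]\le\sqrt2$. By conditional independence and Markov's inequality, $\mathbb P[\mathfrak C_t]\le2^{n/2}e^{-Q/\beta}\le1/T$.

Together, the rounds of Steps 1–3 cost at most $2\Delta_{\max}(1+K)^n/p^*$.

**Step 4: bound on the remaining rounds.** Suppose that $\Delta_t>0$ and that none of the three events holds. Write $q_i=q_i(A_t)$. By Lemma 2 and $\neg\mathfrak B_t$,

$$\Delta_t\le7\varepsilon\|\mathbf w\|_1+2\sum_{i\in\mathcal T(A_t)}q_iw_i|\theta_{i,t}-\bar\mu_i|.$$

The first term is at most $\Delta_t/2$. The Cauchy–Schwarz inequality and $\neg\mathfrak C_t$ then give

$$\Delta_t^2\le\sum_{i\in\mathcal T(A_t)}z_i,\qquad\text{where }z_i\triangleq\frac{q_i^2V_i}{N_i}\text{ and }V_i\triangleq16Qw_i^2.$$

Let $J\triangleq\{i\in\mathcal T(A_t):z_i>\Delta_t^2/(2m)\}$. Then $\sum_{i\in J}z_i\ge\Delta_t^2/2$, and this stays true when each $z_i$ is capped at $\Delta_t^2$. Moreover, every $i\in J$ has $\Delta_t\ge\Delta_{i,\min}$ and $1\le N_i\le2mV_i/\Delta_{i,\min}^2$. Therefore

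$$\Delta_t\le2\sum_{i\in J}\Big(\frac{z_i}{\Delta_t}\wedge\Delta_t\Big)\le2\sum_{i\in J}\Big(\frac{z_i}{\Delta_{i,\min}}\wedge\sqrt{z_i}\Big)\le2\kappa\sum_{i\in[n]}p_i(A_t)h_i(N_i),$$

where

$$h_i(k)\triangleq\frac{V_i}{k\Delta_{i,\min}}\wedge\sqrt{\frac{V_i}k}\quad\text{for }0<k\le\frac{2mV_i}{\Delta_{i,\min}^2},\qquad h_i(k)\triangleq0\quad\text{otherwise}.$$

Given $\mathcal F_t$, the counter of arm $i$ increases with probability $p_i(A_t)$. As $h_i$ is nonincreasing on $(0,\infty)$,

$$\mathbb E\sum_tp_i(A_t)h_i(N_{i,t-1})\le\sum_{k\ge1}h_i(k)\le\int_0^\infty h_i(k)\,dk=\frac{V_i}{\Delta_{i,\min}}\big(2+\log(2m)\big).$$

The integral is computed by splitting it at $V_i/\Delta_{i,\min}^2$. Multiplying by $2\kappa$ and summing over $i$ gives the first term of Theorem 1. ∎

**Remark 1 (Ties).** Consistency is only needed for inputs outside a Lebesgue-null set. By Fubini's theorem, almost every $\boldsymbol\theta$ avoids this set, as do almost all of its repairs. In Lemma 2, the suitable repairs on a nonempty $Z$ have positive measure, so one of them avoids it. Ties may also be broken with a fresh seed independent of $\boldsymbol\theta_t$, provided they are consistent for each seed. It suffices to condition on the seed in Step 1.

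**Remark 2 (Additive constant).** The proof of Lemma 2 still works if $Z$ is restricted to the arms that can be triggered by the $\ell$ completions used for the first bracket. So Step 1 only needs sets of size at most $\ell m$. For an exact oracle it only needs subsets of $\mathcal T(A^*)$, which gives $(1+K)^{|\mathcal T(A^*)|}/p^*$ and recovers the exponent of the earlier analyses.
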